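# Optimal Data Splitting for Adaptive Regression by Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for combining general regression procedures spend part of the sample on assessing the candidates. Yang (2001) asked how large that part should be and whether the data can choose it. Behind this lies the question of whether a method that avoids splitting could do better.

We answer these questions in terms of the learning curve. Suppose one of $J$ procedures has risk at most $r(i)$ at each sample size $i\le n$. The price of combining is the smallest excess over $r(n)$ that any estimator can guarantee. For regular curves we show that the price is given by a water-filling equation, whose solution also gives the optimal split. For $r(i)=Ki^{-\alpha}$, $0<\alpha<1$, the price is of order $n^{-(1+\alpha)/2}\sqrt{\log J}$, rather than the rate $(\log J)/n$ for aggregating fixed functions. It is attained by assessing the candidates on order $n^{(1+\alpha)/2}\sqrt{\log J}$ observations.

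The lower bounds cover all estimators, including those that cross-validate or refit. With normal errors they match the risk bound of Adaptive Regression by Mixing (ARM) up to a factor $n^{o(1)}$ for all $J\geq 2$. For large $J$ they match it up to a constant that tends to one when the noise dominates the signal. With sub-Gaussian errors and an unknown design, the order for power laws is exact for small $J$ as well.

A data-driven split achieves the same order with $\log J$ replaced by $\log(nJ)$, and this replacement cannot be avoided.

Keywords: Adaptive estimation, combining procedures, data splitting, learning curves, minimax lower bounds.

## 1 Introduction

This paper determines how much accuracy is lost when several regression procedures are combined on the data that must also train them.

Yang (2001) introduced ARM for this task. The procedures are fitted on some of the observations and weighted by their predictions of the remaining $N$. The resulting risk bound has a penalty of order $(\log J)/N$, and it involves the risks of the procedures at sample sizes down to $n-N$. Yang used $N=n/2$ and left the optimal and the data-driven choice of $N$ open (his Section 4).

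Much of the later theory treats the candidates as fixed functions. The optimal remainder is then $(\log J)/n$ (Tsybakov (2003)). It is attained with leading constant one by progressive mixtures (Catoni (1997), Juditsky, Rigollet and Tsybakov (2008), Audibert (2009)) and by plain exponential weights (Høgsgaard, Rebeschini and Wegel (2026)). When such results are applied to procedures, the comparison is with an oracle that has fewer than $n$ observations. The same limitation appears for cross-validation; see Maillard, Arlot and Lerasle (2021).

For affine estimators, splitting is unnecessary and the remainder stays at $(\log J)/n$ (Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018); see also Peng (2026)). One might hope that the same holds for all procedures whose risks change slowly with the sample size. We show that it does not.

On the size of the split, Guyon (1997) and Kearns (1997) optimized upper bounds for hold-out selection, and Guyon obtained a square-root law of the kind found below. Yang (2007) studied the splits that identify the better procedure consistently. Luo and Barber (2024) and Nachum, Urbanke and Weinberger (2025) give limits on testing or estimating the risk of an algorithm. None of these works bounds from below the risk of every possible combination of procedures with a given learning curve.

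Our main contribution is such a bound. It shows that the trade-off in the risk bound of ARM belongs to the problem itself: with the right $N$, ARM is minimax among all methods of combining, to the precision stated in the abstract.

Sections 2 and 3 give the algorithms. Section 4 contains the main results and Section 5 illustrates them. Section 6 treats general errors and the cost of choosing the split from the data. Section 7 concludes, and the proofs are in Section 8.

## 2 ARM with a given split

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $P$, where $Y=f(X)+\varepsilon$. A procedure $\delta_j$, possibly randomized, produces an estimator $\hat f_{j,i}$ from the first $i$ observations. Its risk is
$$R(P;i;\delta_j)=E\|f-\hat f_{j,i}\|^2,$$
where the norm is that of $L_2(P_X)$. We fix $A,\sigma>0$ and assume the following.

A1. The function $f$ and the estimators $\hat f_{j,i}$ take values in $[-A,A]$.

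A2. $E(e^{\lambda\varepsilon}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Put $v=\sigma^2+4A^2$, and let $\pi_j$ be positive initial weights summing to one. The following is the estimator of Yang (2001, Section 5) with a normal working density of variance $v$.

**Algorithm ARM$(N)$**

*Step 1.* Compute $\hat f_{j,i}$ for all $j$ and $n-N+1\le i\le n$.

*Step 2.* For these $i$, compute weights summing to one with
$$W_{j,i}\propto\pi_j\exp\Big\{-\frac1{2v}\sum_{l=n-N+1}^{i-1}\big(Y_{l+1}-\hat f_{j,l}(X_{l+1})\big)^2\Big\}.$$

*Step 3.* Return $N^{-1}\sum_{i=n-N+1}^n\sum_jW_{j,i}\hat f_{j,i}$.

## 3 ARM with a data-driven split

To choose $N$ from the data, we keep a current estimator and let it be challenged on shorter and shorter stretches of fresh observations. A large initial weight protects it against the noise in the short stretches. This device is familiar in online learning; see Even-Dar, Kearns, Mansour and Wortman (2008).

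**Algorithm ARM\***

*Step 0.* Set $g=0$, and let $m$ be the largest power of two smaller than $n$.

*Step 1.* For $1\le N\le n-m$, let $g_N$ be the output of ARM$(N)$ on the first $n-m$ observations.

*Step 2.* Give each $g_N$ the initial weight $n^{-2}$ and give $g$ the remaining weight. Holding these functions fixed, mix them by ARM$(m/2)$ over the sample sizes $n-m,\dots,n-m/2-1$. Replace $g$ by the result.

*Step 3.* If $m>2$, halve $m$ and go to Step 1. Otherwise return $g$.

Each original procedure is fitted at most once at each sample size.

## 4 The price of combining procedures

Say that $\delta$ *has learning curve $r$ on a class $\mathcal P$* if $R(P;i;\delta)\le r(i)$ for all $P\in\mathcal P$ and $1\le i\le n$. Define
$$\Delta_n(r,J)=\sup_{\mathcal P_1,\dots,\mathcal P_J}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_1\cup\dots\cup\mathcal P_J}E\|f-\hat f\|^2-r(n).$$
The first supremum is over classes of laws satisfying A1 and A2, on each of which some procedure has learning curve $r$. The infimum is over all estimators based on $n$ observations. These may use complete knowledge of the classes and the procedures.

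Let $\Delta_n^0(r,J)\le\Delta_n(r,J)$ be the same quantity when $X$ is uniform on $[0,1]$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.

Both $r$ and $J\ge2$ may depend on $n$, subject to the following condition.

A3. The curve $r$ is convex and nonincreasing, and $i\,r(i)$ is nondecreasing. As $n\to\infty$, $r(n)\to0$ and $\log J=O(n\,r(n))$.

Thus the risk bound decreases no faster than the parametric rate, and $(\log J)/n$ does not dominate it. For $\beta>0$, let $\Phi_n(\beta)$ solve the water-filling equation
$$\sum_{i=1}^n\big(r(n)+\Phi_n(\beta)-r(i)\big)_+=2\beta, \tag{1}$$
and let $N_n(\beta)$ be the number of positive terms in the sum.

**Theorem 1:** Assume A1 and A2, and let $n\geq 4$.

(a) The risk of ARM$(N)$ is at most
$$\inf_j\Big\{\frac1N\sum_{i=n-N+1}^nR(P;i;\delta_j)+\frac{2v}N\log\frac1{\pi_j}\Big\}.$$

(b) The risk of ARM\* is at most
$$\inf_{j,m,N}\Big\{\frac1N\sum_{i=n-m-N+1}^{n-m}R(P;i;\delta_j)+\frac{2v}N\log\frac1{\pi_j}+\frac{8v\log n}m\Big\}+\frac{8v}n,$$
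where $m$ runs over the powers of two in $[2,n-1]$ and $1\le N\le n-m$.

Part (a) is not new in substance: it is the argument of Juditsky, Rigollet and Tsybakov (2008) applied to updated estimators. With $\pi_j=1/J$ and $N=N_n(v\log J)$, it gives
$$\Delta_n^0(r,J)\le\Delta_n(r,J)\le\Phi_n(v\log J). \tag{2}$$
Our main result is the converse.

**Theorem 2:** Assume A3.

(a) For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $n$,
$$\Delta_n^0(r,J)\ge(1-\epsilon)\,\Phi_n(\sigma^2\log J)\qquad\text{whenever }\log J\ge\exp(C_\epsilon\sqrt{\log n}).$$

(b) There is a constant $C$ such that, for all large $n$ and with no further condition on $J\ge2$,
$$\Delta_n^0(r,J)\ge\exp(-C\sqrt{\log n})\,\Phi_n(\sigma^2\log J).$$

Remarks:

1. We have $\Phi_n(v\log J)\le(1+4A^2/\sigma^2)\Phi_n(\sigma^2\log J)$. So for large $J$, ARM with the split $N_n(v\log J)$ is minimax up to the factor $1+4A^2/\sigma^2+o(1)$. This factor multiplies the excess over $r(n)$, not the whole risk.

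2. The condition in (a) holds if $\log J\ge n^c$ for any fixed $c>0$.

3. The theorem applies to every form of cross-validation, to averaging over permutations, and to refitting on the full sample. Any general improvement from these devices must come from properties of the procedures beyond the bound $r$ on their risks.

4. The proof builds classes that are hard to tell apart until just before sample size $n$, although their risks have no sudden drop. It repeatedly combines noisy bits through random parities. Each step is a wiretap code (Wyner (1975)), and the recursion is related to polar codes with large kernels (Arıkan (2009), Guruswami, Riazanov and Ye (2022)). The additional difficulty here is to control the risk at every smaller sample size.

**Corollary 1:** Assume A1–A3 and take $\pi_j=1/J$. Suppose one of the procedures has learning curve $r$ at $P$. For large $n$, the risk of ARM\*, which does not use $r$, is at most
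$$r(n)+34\,\Phi_n(v\log(nJ)).$$
If $\log J/\log n\to\infty$, it is at most $r(n)+(1+o(1))\Phi_n(v\log J)$.

## 5 Illustrations

*1. Fixed functions.* If $r$ is constant, then $N_n(\beta)=n$ and $\Phi_n(\beta)=2\beta/n$. This is the classical rate of aggregation.

*2. Power laws.* Let $0<\alpha\le1$ and $\tau>0$ be fixed, and suppose
$$r(i)=\rho\,(n/i)^\alpha,\qquad \rho\to0,\qquad n\rho\ge n^\tau,\qquad\log J=o(n\rho). \tag{3}$$
The slope of the curve at $n$ has magnitude $s=\alpha\rho/n$. Solving (1) gives
$$\Phi_n(v\log J)\sim2\sqrt{v\,s\log J},\qquad N_n(v\log J)\sim2\sqrt{v\log J/s}. \tag{4}$$
The price is thus of the order of the geometric mean of $r(n)$ and $(\log J)/n$. For a few procedures converging at rate $n^{-4/5}$, order $n^{9/10}$ observations should be used for assessment, and the price under normal errors is $n^{-9/10+o(1)}$.

*3. The even split.* Let $r(i)=pv/i$, the form taken by the risk of a model with $p$ parameters. By (1), the even split is the solution when $\log J\approx(1-\log2)p/2\approx0.15\,p$. When $\log J=o(p)$, the assessed fraction is about $2\sqrt{(\log J)/p}$. Under (3), ARM$(n/2)$ can lose a fixed multiple of $r(n)$, as is seen by taking $f=0$ and $\hat f_{j,i}=\min(A,\sqrt{r(i)})$.

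## 6 Risk bounds with general errors

Over all laws allowed by A1 and A2, the factor $\exp(-C\sqrt{\log n})$ can be removed. The extra logarithm in Corollary 1 is also necessary.

**Theorem 3:** Assume (3). There is a constant $c>0$ such that the following hold for all large $n$.

(a) $\Delta_n(r,J)\ge c\sqrt{s\log J}$. Hence $\Delta_n(r,J)\asymp\sqrt{s\log J}$.

(b) Let $\delta_0$ be the procedure that always returns zero. There is a procedure $\delta_1$ with the following property. Any estimator whose risk is at most $R(P;n;\delta_0)+n^{-1+\tau/4}$ for all $P$ has risk at least
$$r(n)+c\sqrt{s\log n}$$
at some $P$ where $\delta_1$ has learning curve $r$.

The procedure $\delta_0$ has a flat learning curve, for which the price is $O(1/n)$. By (b), a method that comes near this price must pay the factor $\sqrt{\log n}$ on power laws. ARM\* has remainder $O((\log n)/n)$ against $\delta_0$ and pays exactly this factor.

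## 7 Conclusion

The split of the sample in ARM should be set by the water-filling equation (1). With this split, ARM is minimax in a class of methods that places no restriction on the reuse of data. Choosing the split from the data costs as much as having $nJ$ candidates instead of $J$.

Two gaps remain for normal errors: the factor $1+4A^2/\sigma^2$ in the constant, and the factor $\exp(C\sqrt{\log n})$ when $J$ is small.

## 8 Proofs of the results

Logarithms and entropies are natural unless a base is shown. Put $e(x)=r(n-x)-r(n)$ for integers $0\le x<n$.

**Lemma 1:** Assume A3, and write $\Phi=\Phi_n(\beta)$ and $N=N_n(\beta)$. Then $\Phi_n(k\beta)\le k\Phi$ for $k\ge1$, and
$$2\beta\le N\Phi\le4\beta,\qquad \frac xN\le1+\frac{e(x)}\Phi,\qquad N\ge\min\Big(\frac n2,\sqrt{\frac{n\beta}{r(n)}}\Big). \tag{5}$$
If $\beta=O(nr(n))$, then $n\Phi/N\le C_0r(n)$ for a constant $C_0$.

*Proof:* Since $e$ is nondecreasing, (1) says that
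$$\Phi=\min_{1\le N'\le n}\frac1{N'}\Big\{\sum_{x<N'}e(x)+2\beta\Big\}, \tag{6}$$
and that $N'=N$ attains the minimum. This gives the first claim and $2\beta\le N\Phi$. Convexity gives $\sum_{x<N}e(x)\le N\Phi/2$, so $N\Phi\le4\beta$. It also gives $e(x)\ge\Phi x/N$ for $x\ge N$.

If $N\le n/2$, then $\Phi\le e(N)\le2r(n)N/n$, because $ir(i)$ is nondecreasing. The last two claims follow in this case. If $N>n/2$, take $N'=\lceil n/2\rceil$ in (6) to get $\Phi\le r(n)+4\beta/n$. ∎

### 8.1 Upper bounds

**Proof of Theorem 1:** Add an independent observation with index $n+1$. Fix $i$, and condition on the first $i$ observations, on $X_{i+1}$, and on any randomization. Let $u_j=(\hat f_{j,i}-f)(X_{i+1})$ and $\bar u=\sum_jW_{j,i}u_j$. By Jensen's inequality and A2,
$$E\log\sum_jW_{j,i}\exp\Big\{\frac{(\varepsilon_{i+1}-\bar u)^2-(\varepsilon_{i+1}-u_j)^2}{2v}\Big\}\le\log\sum_jW_{j,i}\psi(u_j),$$
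where
$$\log\psi(u)=\frac{\bar u^2-u^2}{2v}+\frac{\sigma^2(u-\bar u)^2}{2v^2}.$$
On $[-2A,2A]$ we have $|(\log\psi)'|\le2A/v$ and $(\log\psi)''=-4A^2/v^2$. So $\psi$ is concave there, and the right side is at most $\log\psi(\bar u)=0$.

Sum over $i$. The logarithms telescope to the logarithm of a $\pi$-weighted sum. Keeping only its $j$th term gives
$$\sum_iE\Big\|f-\sum_kW_{k,i}\hat f_{k,i}\Big\|^2\le\sum_iR(P;i;\delta_j)+2v\log\frac1{\pi_j}.$$
Convexity of the loss proves (a).

For (b), apply (a) to Step 2. After the stage with parameter $m$, the risk of $g$ exceeds that of any $g_N$ by at most $8v(\log n)/m$. It exceeds the previous risk of $g$ by at most $8v/(nm)$, because $g$ has initial weight at least $1-1/n$. The latter increments sum to at most $8v/n$. Finally, bound the risk of $g_N$ by (a). ∎

**Proof of Corollary 1:** Let $\beta\ge v\log J$ and $N'=N_n(\beta)$. Use Theorem 1(b) with $m\le N'/2$ and $N=N'-m$. By (5) and (6), the excess over $r(n)$ is at most
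$$\Phi_n(\beta)\Big\{1+\frac{2m}{N'}+\frac{8N'}m\cdot\frac{v\log n}\beta\Big\}.$$
For the first claim take $\beta=v\log(nJ)$ and $m>N'/4$. For the second take $\beta=v\log J$ and $m/N'\asymp\sqrt{\log n/\log J}$. By (5), such powers of two exist for large $n$. ∎

### 8.2 A Poisson model

Fix an amplitude $0<a\le\min(A,1)$. A *code* with $B$ cells is a subgroup of $\{-1,1\}^B$. Draw $\theta$ uniformly from the code. At the times of a unit-rate Poisson process, cell $k$ yields independent $N(a\theta_k,\sigma^2)$ observations. The processes in different cells are independent. Let $\mathcal Y_t$ denote the data up to time $t$.

For a function $U$ of $\theta$, put
$$M_U(t)=\sum_{k=1}^BE\operatorname{Var}(a\theta_k\mid U,\mathcal Y_t),$$
and write $M(t)$ when $U$ is constant. These functions are continuous and nonincreasing in $t$. They do not increase when $U$ is refined.

Suppose $U$ is a homomorphism. Multiplying the observations by the signs of a codeword shows that all level sets of $U$ give equivalent problems. It also shows that the posterior mean given $(U,\mathcal Y_t)$ has total squared error risk $M_U(t)$ at *every* $\theta$.

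The next lemma is a version of the relation between information and estimation error in Guo, Shamai and Verdú (2005).

**Lemma 2:** There are $c_1,c_2>0$, depending only on $a$ and $\sigma$, such that whenever $U$ is a function of $V$, and $V$ is a function of $\theta$,
$$c_1\{M_U(t)-M_V(t)\}\le\frac d{dt}I(V;\mathcal Y_t\mid U)\le c_2\{M_U(t)-M_V(t)\}.$$
Moreover $c_2\to1/(2\sigma^2)$ as $a\to0$.

*Proof:* Differentiating the Poisson probabilities shows that the derivative equals $\sum_kI(V;Y_k'\mid U,\mathcal Y_t)$, where $Y'_k$ is a fresh observation from cell $k$.

Let $\phi_\pm$ be the $N(\pm a,\sigma^2)$ densities and $P_p=p\phi_++(1-p)\phi_-$. Let $p_k$ and $q_k$ be the probabilities of $\theta_k=1$ given $(V,\mathcal Y_t)$ and $(U,\mathcal Y_t)$. The derivative is $\sum_kE\,\mathrm{KL}(P_{p_k}\|P_{q_k})$, while $M_U-M_V=4a^2\sum_kE(p_k-q_k)^2$.

Pinsker's inequality gives the lower bound. The inequality $x\log(x/y)-x+y\le(x-y)^2/(2\min(x,y))$ gives the upper bound with
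$$c_2=\frac1{8a^2}\int\frac{(\phi_+-\phi_-)^2}{\min(\phi_+,\phi_-)}.$$
This tends to $1/(2\sigma^2)$ by dominated convergence. ∎

A *block* is a code together with a nontrivial homomorphism $z$ to $\{-1,1\}$, called its bit. For a block write
$$M^+=M,\qquad M^-=M_z,\qquad D=M^+-M^-,\qquad G(t)=I(z;\mathcal Y_t).$$
By Lemma 2, $c_1D\le G'\le c_2D$.

Take $m$ independent copies of a block, with bits $Z=(z_1,\dots,z_m)$, and put
$$h(t)=H(Z\mid\mathcal Y_t)=m(\log2-G(t)).$$
A *random parity* is the product of a uniformly random subset of these bits. Let $U_k$ consist of the first $k$ terms of a sequence of independent random parities.

**Lemma 3:** (a) Let $H_k(t)$ be the average of $H(Z\mid U_k,\mathcal Y_t)$ over the choice of subsets. Then
$$(h(t)-k\log2)_+\le H_k(t)\le(h(t)-k\log2)_++2\sqrt m.$$

(b) Suppose $G(t'')-G(t')=\gamma>0$, and let $m=\lceil100/\gamma^2\rceil$. There is a block on the cells of the $m$ copies whose functions satisfy
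$$\tilde G(t'')-\tilde G(t')\ge1/3,\qquad mM^-\le\tilde M^-\le\tilde M^+\le mM^+.$$

*Proof:* (a) The lower bound follows from $H(U_k)\le k\log2$. For the upper bound, let $\imath=-\log P(Z\mid\mathcal Y_t)$. This is a sum of $m$ independent terms, with mean $h(t)$ and variance at most $8e^{-2}m$. Two different bit vectors have the same $U_k$ with probability $2^{-k}$. By Jensen's inequality,
$$H_k(t)\le E\log(1+2^{-k}e^{\imath})\le\log2+E(\imath-k\log2)_+.$$
The claim follows from the variance bound.

(b) Let $k'=\lceil h(t')/\log2\rceil$ and $k''=\lceil h(t'')/\log2\rceil$. Note that $m\gamma\ge10\sqrt m\ge140$. By (a),
$$\sum_{k=k''}^{k'-1}\big\{(H_k-H_{k+1})(t')-(H_k-H_{k+1})(t'')\big\}\ge m\gamma-\log2-4\sqrt m\ge\frac{m\gamma}2.$$
The sum has at most $3m\gamma/2$ terms. So for some $k$ and some choice of subsets, the entropy of the $(k+1)$th parity given $(U_k,\mathcal Y_t)$ falls by at least $1/3$ between $t'$ and $t''$.

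Take the kernel of $U_k$ as the new code and this parity as its bit. The bit is nontrivial because its conditional entropy is positive. Finally, $\tilde M^+=M_{U_k}$ and $\tilde M^-=M_{U_{k+1}}$ lie between $M_Z=mM^-$ and $mM^+$. ∎

The main construction is a block whose bit is worth an amount $d$ of risk, while its risks change by much less than $d$ over a time $1/y$. The point is that $d$ can be almost as large as $y$.

**Lemma 4:** Let $0<\epsilon<1$, and let $a$ be sufficiently small. There is $C=C(a,\epsilon,\sigma)$ with the following property. For every $y\ge1$ there are a block with $B$ cells and a time $t^*\in[1,2]$ such that $d=D(t^*)$ satisfies
$$y\exp\{-C\sqrt{\log(2y)}\}\le d\le y,\qquad B\le Cdy,\qquad M^-(t^*)\le\epsilon dy, \tag{7}$$
$$M^\pm(t)\le M^\pm(t^*)+\epsilon d\{1+y(t^*-t)\}\qquad(0\le t\le t^*). \tag{8}$$

*Proof:* A single cell, with its sign as the bit, has $M^-=0$ and $M^+\le a^2$. For small $a$ it has $M^+(1)\ge a^2/(1+\epsilon)$. This block handles any bounded range of $y$, so assume $y$ is large. Put $b=\lceil\exp\sqrt{\log y}\rceil$ and $w_l=b^{-l}$.

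*Step 1: the recursion.* We construct blocks indexed by $l\geq0$ and nested intervals $T_l=[p_l,p_l+w_l]$. Block $0$ is a single cell and $T_0=[1,2]$. Let
$$\gamma_0=\min\{1/3,\,G_0(2)-G_0(1)\}>0,\qquad V_l=M_l^+(p_l-w_l)-M_l^-(p_l+w_l).$$
We maintain the property that $G_l$ increases by at least $\gamma_0$ on $T_l$.

Divide $T_l$ into $b$ equal pieces. For a piece $[p,p+w_{l+1}]$, let $\gamma$ be the increase of $G_l$ on it. Let $\omega$ be the decrease of $M_l^++M_l^-$ on $[p-w_{l+1},p+w_{l+1}]$. The values $\omega$ sum to at most $4V_l$. The pieces with $\gamma\ge\gamma_0/(2b)$ account for an increase of at least $\gamma_0/2$. Hence some piece has
$$\gamma\ge\gamma_0/(2b),\qquad\omega\le8V_l\gamma/\gamma_0.$$
Call it $T_{l+1}$. By Lemma 2, $D_l\le\gamma/(c_1w_{l+1})$ at some point of this piece. By monotonicity,
$$M_l^+(p-w_{l+1})-M_l^-(p+w_{l+1})\le\frac\gamma{c_1w_{l+1}}+\omega.$$

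Apply Lemma 3(b) to the endpoints of $T_{l+1}$ to obtain block $l+1$. It uses $m\le101/\gamma^2$ copies of block $l$. So for a constant $K\ge1$ depending only on $a$ and $\sigma$,
$$m\le Kb^2,\qquad V_{l+1}\le Kb\,(b^{l+1}+V_l).$$
Since $V_0\le1$, induction gives $V_l\le(2Kb)^{l+1}$.

*Step 2: the depth.* Choose a constant $C_1$ with
$$\Lambda:=\exp(C_1\sqrt{\log y})\ge(2K)^{\sqrt{\log y}+1}b^2.$$
Let $L$ be the largest integer with $\Lambda^3b^L\le y$. Then $1\le L\le\sqrt{\log y}$. We use block $L$ and drop the subscript from its functions. It has $B\le\Lambda b^{2L}$ and $V_L\le\Lambda b^L$.

Let $t^*\in T_L$ and $0\le t<t^*-w_L$. Let $l\geq0$ be the smallest integer with $t^*-t>w_{l+1}$. Then $l<L$ and $t\ge p_l-w_l$. Iterating the inequalities in Lemma 3(b) gives
$$M^\pm(t)-M^\pm(t^*)\le(Kb^2)^{L-l}V_l\le(2K)^{L+1}b^{2L+2}w_{l+1}\le\Lambda b^{2L}(t^*-t). \tag{9}$$

*Step 3: the time $t^*$.* Put $c_3=\gamma_0/c_2$, $F=M^++M^-$ and $u=\epsilon c_3/(4\Lambda b^L)\le w_L$. Then
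$$\int_{T_L}D(t)\,dt\ge c_3,\qquad\int_{T_L}\{F(t-u)-F(t)\}\,dt\le2uV_L\le\frac{\epsilon c_3}2.$$
Hence there is $t^*\in T_L$ with
$$d=D(t^*)\ge\frac{c_3b^L}2+\frac{F(t^*-u)-F(t^*)}\epsilon.$$
This proves (8) when $t^*-t\le u$.

It also shows that $\Lambda^2b^{2L}\le2dy/(c_3\Lambda)=o(dy)$ as $y\to\infty$. If $u<t^*-t\le w_L$, then
$$M^\pm(t)-M^\pm(t^*)\le V_L\le\frac{4\Lambda^2b^{2L}}{\epsilon c_3}(t^*-t).$$
Together with (9), this proves (8) for large $y$.

Finally, $c_3y/(2\Lambda^3b)\le d\le V_L\le y$ and $M^-(t^*)\le B=o(dy)$. This proves (7). ∎

We now pass from the Poisson model to regression. Let $\nu=\sqrt n\log n$.

**Lemma 5:** Assume A3 and let $n$ be large. Consider a code with $B$ cells and a homomorphism $U$ taking at most $J$ values on it. Suppose $\ell>0$ and $E_0$ satisfy $B\ell\le1/2$, $0\le E_0\le r(n)/2$, and
$$\ell M_U\big(\ell(n-x-\nu)_+\big)\le E_0+e(x)\qquad(0\le x<n). \tag{10}$$
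Then $\Delta_n^0(r,J)\ge\ell M(\ell(n+\nu))-E_0-n^{-2}$.

*Proof:* Represent the cells by disjoint intervals of length $\ell$, and let $f=a\theta_k$ on the $k$th. Put $p=r(n)-E_0-n^{-2}/3\geq0$. Divide a further interval of length $p/A^2$ into very many equal pieces, on which $f$ takes arbitrary values $\pm A$. Elsewhere let $f=0$. The classes are defined by the value of $U(\theta)$.

At sample size $i=n-x$, the procedure for a class draws a Poisson number with mean $(i-\nu)_+$. If this number is at most $i$, it uses that many observations to compute the posterior mean on the cells, given the value of $U$. Otherwise it returns zero. It always returns zero outside the cells.

The Poisson number exceeds $i$ with probability at most $\exp(-c\log^2n)$. By (10) and the symmetry noted above, the risk at every member of the class is at most
$$E_0+e(x)+n^{-2}/3+p=r(i).$$

For the lower bound, draw $\theta$ uniformly from the code and draw the additional signs independently and uniformly. A Poisson sample with mean $n+\nu$ has at least $n$ points except with probability $\exp(-c\log^2n)$. So the Bayes risk on the cells, with $n$ observations, is at least $\ell M(\ell(n+\nu))-n^{-2}/3$. On the further interval it is at least $p-n^{-2}/3$ if the pieces are small enough. Add the two bounds. ∎

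### 8.3 Proof of Theorem 2

Write $\kappa=\log J$, $\Phi=\Phi_n(\sigma^2\kappa)$, $N=N_n(\sigma^2\kappa)$ and $y=n/N$. By Lemma 1, $\Phi y\le C_0r(n)$.

**Part (a).** We use $q$ independent components. Knowledge of the class makes them decodable at staggered sample sizes that follow the curve $r$. Without that knowledge, none is decodable at sample size $n$.

*The components.* Fix a small $\epsilon\le1/(18C_0)$, and put $q=\lceil10/\epsilon\rceil$ and $\vartheta=1-8\epsilon$. Take $a$ so small that Lemma 4 applies and $2\sigma^2c_2\le1+\epsilon$. Take the block of Lemma 4 for $y$, and set
$$\lambda=\frac Nq,\qquad\ell=\frac{t^*}{n+2\lambda}\in\Big[\frac1{3n},\frac2n\Big],\qquad t_j=(t^*-j\lambda\ell)_+.$$
By (5) and the condition on $J$, we have $\lambda\ge\nu$ for large $n$.

For real $x$, let $\bar e(x)=e(\lfloor x\rfloor)$ on $[0,N)$ and $\bar e(x)=\Phi$ on $[N,\infty)$. For $1\le j\le q$, put
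$$\Gamma_j=\bar e(j\lambda)-\bar e((j-1)\lambda).$$
Then $\sum_j\Gamma_j=\Phi$. Summation by parts and (1) give
$$\sum_j\Gamma_j\,j\lambda=\lambda\sum_{j=0}^{q-1}\{\Phi-\bar e(j\lambda)\}\le2\sigma^2\kappa+\lambda\Phi. \tag{11}$$

Component $j$ consists of $m_j=\lfloor\vartheta\Gamma_j/(\ell d)\rfloor$ copies of the block, and empty components are omitted. Let $m=\sum_jm_j$. Since $\ell d\le2/N\le\Phi/(\sigma^2\kappa)$,
$$(\vartheta-o(1))\Phi\le\ell dm\le\vartheta\Phi.$$
By (5) and (7),
$$m\le3N\Phi y/d\le12\sigma^2\kappa\exp\{C\sqrt{\log(2n)}\}.$$
So $\sqrt m=o(\kappa)$ if $C_\epsilon$ is large enough. Consequently $\eta:=5\sqrt m/(c_1\lambda\ell)$ satisfies $\ell\eta=o(\kappa/N)=o(\Phi)$.

*The parities.* Let $Z_j$ be the vector of bits of component $j$, and let $h_j(t)=m_j(\log2-G(t))$. Put
$$k=\lfloor h_j(t^*)/\log2\rfloor,\qquad k'=\lceil h_j(t_{j+4})/\log2\rceil\ge k.$$
By Lemma 3(a), we can fix the parities so that
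$$H(Z_j\mid U_k,\mathcal Y_{t^*})+H(Z_j\mid U_{k'},\mathcal Y_{t_{j+4}})\le5\sqrt m.$$
Set $S_j=U_k$. Set $S'_j=U_{k'}$ if $t_{j+4}>0$, and $S'_j=Z_j$ otherwise. Then
$$h_j(t^*)-5\sqrt m\le H(S_j\mid\mathcal Y_{t^*})\le H(S_j)\le h_j(t^*),\qquad H(S'_j)\le h_j(t_{j+4})+\log2. \tag{12}$$

In particular $I(S_j;\mathcal Y_{t^*})\le5\sqrt m$. Integrating Lemma 2 over $[t_1,t^*]$ and using monotonicity gives, for this component,
$$M_{S_j}(t_1)\ge m_jM^+(t^*)-\eta. \tag{13}$$
Similarly, apply Lemma 2 to the pair $(S'_j,Z_j)$ over $[t_{j+4},t_{j+3}]$ to get
$$M_{S'_j}(t)\le m_jM^-(t_{j+4})+\eta\qquad(t\ge t_{j+3}). \tag{14}$$
When $S'_j=Z_j$, (14) is immediate.

Our code is the product of the kernels of the $S_j$, and $U=(S'_j)_j$.

*The number of classes.* Since $y(t^*-t_{q+4})\le4$, (8) gives $D\le(1+5\epsilon)d$ on $[t_{q+4},t^*]$. The logarithm of the number of values of $U$ on the code is $\sum_j\{H(S'_j)-H(S_j)\}$. By (12) and Lemma 2, this is at most
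$$\sum_jm_j\{G(t^*)-G(t_{j+4})\}+o(\kappa)\le c_2(1+5\epsilon)\vartheta\sum_j\Gamma_j(j+4)\lambda+o(\kappa).$$
Use (11) and $\lambda\Phi\le4\sigma^2\kappa/q$. The last expression is then at most $(1+\epsilon)^2(1+5\epsilon)\vartheta\kappa+o(\kappa)$, which is less than $\kappa$ for large $n$. So there are at most $J$ classes.

*The learning curve.* Let $t=\ell(n-x-\nu)_+$. Then $y(t^*-t)\le2x/N+1$. If $j\lambda>x$, then $t\ge t_{j+3}$ and we use (14). For the other components we use $M_{S'_j}(t)\le m_jM^+(t)$. By (8),
$$\ell M_U(t)\le\ell mM^-(t^*)+\vartheta\sum_{j:\,j\lambda\le x}\Gamma_j+\epsilon\Phi\Big(5+\frac{2x}N\Big)+o(\Phi),$$
uniformly in $x$. The sum is at most $e(x)$. Also $\Phi x/N\le\Phi+e(x)$ by (5), and $\vartheta+2\epsilon\le1$. Hence (10) holds for large $n$ with
$$E_0=\ell mM^-(t^*)+8\epsilon\Phi.$$
By (7), $E_0\le9\epsilon\Phi y\le r(n)/2$. The total length of the cells is at most $C\Phi y$, which tends to zero.

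*The risk without knowledge of the class.* Since $\ell(n+\nu)\le t_1$, (13) gives
$$\ell M(\ell(n+\nu))\ge\ell mM^-(t^*)+\ell dm-o(\Phi).$$
Lemma 5 now yields $\Delta_n^0(r,J)\ge(1-17\epsilon)\Phi$ for large $n$. Renaming $\epsilon$ proves (a).

**Part (b).** By (a), we may suppose $\kappa\le\exp(C_{1/2}\sqrt{\log n})$. The price is nondecreasing in $J$, and $\Phi\le(\kappa/\log2)\Phi_n(\sigma^2\log2)$ by Lemma 1. So it suffices to treat $J=2$.

Apply Lemma 4 with $y'=\max(1,y/\log^2n)$ and a small fixed $\epsilon$. Use one block, let $U$ be its bit, and put $\ell=t^*/(n+\nu)$. By (5), $y=O(\sqrt n)$, so $y'\nu/n\to0$. For $t=\ell(n-x-\nu)_+$, (8) and (5) give
$$\ell M^-(t)\le\ell M^-(t^*)+\epsilon\ell d\Big(2+\frac{2x}N\Big)\le\ell M^-(t^*)+\epsilon\ell d\Big(4+\frac{2e(x)}\Phi\Big).$$
Moreover $\ell d\le2/N\le\Phi/(\sigma^2\log2)$. For small enough $\epsilon$, therefore, (10) holds with
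$$E_0=\ell M^-(t^*)+4\epsilon\ell d\le5\epsilon\ell dy\le r(n)/2.$$
Also $B\ell=O(\Phi y)\to0$. Lemma 5 gives $\Delta_n^0(r,2)\ge(1-4\epsilon)\ell d-n^{-2}$.

By (7), $\ell d\ge N^{-1}\exp(-C'\sqrt{\log n})$, and by (5), $N^{-1}\ge\Phi/(4\sigma^2\log2)$. This proves (b). ∎

### 8.4 Proof of Theorem 3

We use $\varepsilon=0$ and let the design carry parity checks on the responses. The sets on which checks are available play the role of the terms in the random monotone function of Talagrand (1996). The unequal prior in (b) is in the spirit of Brown and Low (1996).

For (a), put $\epsilon=1/J$ and $\pi_0=0$. For (b), put $J=1$, $\epsilon=n^{-\tau/4}$ and $\pi_0=1-\epsilon$. In both cases let $\pi_j=\epsilon$ for $1\le j\le J$. Define
$$k=\tfrac12\log_2(1/\epsilon),\quad\eta=\frac\alpha{100},\quad\mu=\frac{2\rho}{A^2},\quad l+1=\Big\lfloor\sqrt{\frac{n\mu}{2k}}\Big\rfloor,\quad Q=\Big\lceil\binom n{l+1}\frac{\mu^{l+1}}{\eta k}\Big\rceil.$$
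Then $l\to\infty$, $Q\to\infty$ and $(l+1)^2\le n\mu$. Set
$$g=\binom nl\frac{\mu^l}Q\sim\eta\sqrt{\frac k{2n\mu}},\qquad r_0=\frac\rho{1-0.85g},\qquad a^2=\frac{r_0}\mu.$$
We have $g\to0$ and $gr_0\asymp\sqrt{sk}$. For large $n$, also $gl\le\eta$, $r_0\le\rho(1+g)$ and $a\le A$.

*The classes.* The cells are the elements of $\mathbb Z_Q\times\{1,\dots,W\}$. Call a set of $l+1$ cells *linked* if their first coordinates sum to zero. Each cell $u$ has a sign $b_u$. It also has a sign $c(S,j,u)$ for every linked set $S\ni u$ and every $1\le j\le J$.

With probability $1-\mu$, $X$ is a fixed point at which $f=0$. Otherwise $X$ consists of a uniformly random cell $u$ together with all its signs $c(\cdot,\cdot,u)$, and $f(X)=ab_u$. Thus $\|f\|^2=r_0$.

Let $\mathcal P_0$ contain all these laws. For $j\ge1$, let $\mathcal P_j$ contain those satisfying
$$\prod_{u\in S}b_u\,c(S,j,u)=1\qquad\text{for every linked }S. \tag{15}$$
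We take $W$ so large that repeated cells among $n+1$ draws have probability $o(\epsilon gr_0)$. This event is absorbed by the slack in the constants below.

*Counting linked sets.* Condition on an independent test point falling in a cell. Let $\xi$ count the $l$-subsets of the sample that form a linked set with it. Let $\zeta$ count the linked subsets of the sample. Then $E\xi=g$ and $E\zeta\le\eta k$.

The sums over two different index sets of size $l+1$ are independent. If $I$ is an $l$-subset of the sample indices and $I'$ is a uniformly random subset of size $l$ or $l+1$, then
$$E\mu^{-|I\cap I'|}\le\Big(1+\frac{l+1}{n\mu}\Big)^l\le3.$$
It follows that
$$E\xi(\xi-1)\le3g^2,\qquad E\xi\zeta\le3g\eta k. \tag{16}$$

*The procedures.* Procedure $\delta_j$ solves (15) for the sign of the test cell when a linked set allows it, and otherwise returns zero. On $\mathcal P_j$ its risk never exceeds $r_0$.

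If $n-i\le n/(20l)$, the expected number of usable sets at sample size $i$ is
$$g\binom il\Big/\binom nl\ge g\Big(1-\frac{l(n-i)}n\Big)\ge0.95g.$$
By (16), the risk is then at most $r_0(1-0.9g)\le\rho$. For smaller $i$,
$$r(i)\ge\rho\Big(1+\frac\alpha{20l}\Big)\ge r_0.$$
So $\delta_j$ has learning curve $r$ on $\mathcal P_j$.

*The Bayes risk.* Draw the class according to $\pi$ and then a uniformly random law in it. The Bayes risk is $r_0$ minus the expected square of the posterior mean of $f$ at the test point. Condition on the cells of all $n+1$ points. Let $w_j$ be the posterior probability of class $j$, and let $E_j$ denote expectation given that class.

If $\xi=0$, the posterior mean is zero. If $\xi\ge2$, its square is at most $a^2\sum_{j\ge1}w_j$, which has expectation $a^2(1-\pi_0)$.

Suppose $\xi=1$. The likelihood ratio of class $j$ to class $0$ is $2^\zeta$ if the $\zeta$ checks of class $j$ hold in the sample, and zero otherwise. The posterior mean is $a\sum_{j\ge1}w_j\chi_j$, where $\chi_j$ is the sign predicted by $\delta_j$. Given the sample, the $\chi_j$ are independent and uniform, since each contains a separate sign $c(S,j,\cdot)$ of the test cell. The expected square is therefore
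$$a^2E\sum_{j\ge1}w_j^2=a^2\sum_{j\ge1}\pi_jE_jw_j.$$

In case (b), $w_1\le\epsilon2^\zeta$. In case (a), under class $j$, $1/w_j-1$ is binomial with parameters $J-1$ and $2^{-\zeta}$, so $E_jw_j\le2^\zeta/J$. In both cases
$$E_jw_j\le\min(1,\epsilon2^\zeta)\le\sqrt\epsilon+\zeta/k.$$
Since $\epsilon\le1/2$, (16) shows that for large $n$ the Bayes risk is at least
$$r_0-(1-\pi_0)\,gr_0\,(\sqrt\epsilon+3\eta+3g)\ge r_0-0.75(1-\pi_0)\,gr_0. \tag{17}$$

In case (a), the right side equals $\rho+0.1gr_0$, which proves (a).

In case (b), $n^{-1+\tau/4}\le0.05\,\epsilon gr_0$ for large $n$, because $n\rho\ge n^\tau$. So the average risk of the estimator on $\mathcal P_0$ is at most $r_0+0.05\,\epsilon gr_0$. By (17), its average risk on $\mathcal P_1$ is at least
$$r_0-0.8gr_0=\rho+0.05gr_0.$$
Here $gr_0\asymp\sqrt{s\log n}$, which proves (b). ∎
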